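# Point-to-Subspace Query in ℓ¹ with a Small Gap: Nearly Tight Measurement Bounds for Trained and Adaptive Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Zhang, and Wright showed that the $\ell^1$-nearest of $n$ subspaces of dimension $r$ can be found from a random Cauchy projection of the query. We ask how few linear measurements of the query suffice when every other subspace is farther by a factor of more than $1+\varepsilon$. The measurements may be trained on the database and chosen adaptively, and the decoder is unrestricted. For sufficiently small $\varepsilon$ with $\varepsilon\log r\le1$, we construct databases that require $\Omega((r/L^2+\log n)/\varepsilon^2)$ measurements for success probability $2/3$, where $L=1+\log r/\log(1/\varepsilon)$. A Cauchy matrix with a nonconvex median decoder needs $O((r+\log n)/\varepsilon^2)$. When $r$ is at most a fixed power of $1/\varepsilon$, the two bounds therefore agree up to a constant factor. The product $r/\varepsilon^2$ is then needed even to choose between two known subspaces, a task that takes $O(1/\varepsilon^2)$ measurements in $\ell^2$.

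**Key words.** $\ell^1$ point-to-subspace distance, nearest subspace search, adaptive linear measurements, lower bounds, complex hypercontractivity

**AMS subject classifications.** 68Q17, 68W20, 68T10, 60E15

## 1. Introduction

A common model for recognition represents each object by a low-dimensional subspace of images and assigns a query image to the nearest subspace. Measuring distance in $\ell^1$ makes this rule tolerant of occluded or corrupted pixels. It also turns every distance evaluation into a large linear program.

Sun, Zhang, and Wright [19] proposed to shrink these programs with a $d\times D$ Cauchy matrix. Suppose there are $n>r$ subspaces of dimension $r$, and the second smallest distance is at least $\eta$ times the smallest. They proved that $d=O((r\log n)^{1/\alpha})$ preserves the nearest subspace with constant probability, for any fixed $\alpha<1-1/\eta$. Their lower bound for oblivious projections is at most of order $r+\log n$ at constant success probability, and it stays bounded as $\eta\to1$.

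Small gaps arise naturally. In their object recognition experiment, corrupting half of the pixels lowers the gap from about $4.3$ to about $1.05$, while exhaustive $\ell^1$ search remains over $99\%$ accurate. Three questions suggest themselves in this regime.

First, *does training help?* The database is available in advance, so the projection could be fitted to it.

Second, *does adaptivity help?* Early measurements could guide later ones.

Third, *is recognition cheaper than regression?* As [19] stresses, recognition asks only for an index, and the $r$ regression coefficients need not be found.

**This paper.** We study all three questions through the following problem.

**Problem 1.1.** *Given subspaces $\mathcal S_1,\dots,\mathcal S_n\subset\mathbb R^D$ of dimension $r$, how many linear measurements of a query with gap $1+\varepsilon$ are needed to name its $\ell^1$-nearest subspace?*

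In $\ell^2$, the parameters $r$ and $\varepsilon$ do not multiply. A Gaussian matrix with $d>r$ rows scales each squared distance by a $\chi^2_{d-r}$ variable, so $d=r+O(\varepsilon^{-2}\log n)$ suffices. With training and $n=2$, one can sketch the two orthogonal residuals directly, using $O(\varepsilon^{-2})$ measurements whatever $r$ is.

We show that $\ell^1$ behaves differently. For small $\varepsilon$ and $r\le\varepsilon^{-O(1)}$, the worst-case answer is $\Theta((r+\log n)/\varepsilon^2)$. An oblivious Cauchy sketch attains this bound, and the same sketch also determines approximate regression solutions. In this range, all three questions thus have a negative answer up to constant factors. For all small $\varepsilon$ with $\varepsilon\log r\le1$, the same holds up to a factor $O(\log^2(2r))$.

**Relationship to existing work.** The upper bound is essentially known. The median estimator is due to Indyk [11], and Backurs et al. [2] extended it to subspaces. Our contribution is the lower bound, chiefly its first term.

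Bounds of order $r/\varepsilon^2$ are known for tasks with a larger output. Parulekar, Parulekar, and Price [17] prove one for the samples needed to *solve* $\ell^1$ regression. Li, Lin, and Woodruff [13] prove one for the communication needed to do so. Both place $r$ independent problems side by side and read many of their answers from the solution vector. This does not work for a one-bit output. Li, Wang, and Woodruff [14] prove an $\tilde\Omega(r/\varepsilon^2)$ bound for oblivious sketches that preserve all norms in a subspace. Mai et al. [16] prove a lower bound for oblivious sketches of sparse regression. That problem is a search over $n$ subspaces, and their bound has the form $\varepsilon^{-2}\log n$. The Gap-Hamming problem [7] is the standard source of a single factor $\varepsilon^{-2}$. We know of no earlier bound for a constant number of subspaces in which $r$ and $1/\varepsilon$ multiply, even for oblivious projections.

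Our proof studies the acceptance probability of an algorithm as a polynomial in a correlation parameter. Girish, Sinha, Tal, and Wu [10] bound the first two levels of such polynomials for communication protocols. We control all orders in the single parameter, by combining Beckner's inequality [4] with the maximum principle. Chang, Li, Wang, and Wang [8] use imaginary correlation in the same bilinear form to obtain level-two inequalities. Eskenazis and Ivanisvili [9] combine complex hypercontractivity with complex analysis for other purposes. We also borrow moment matching from functional estimation [12, 6], a pigeonhole argument from discrepancy theory [18], and Ball's slicing method [3, 15]. Hiding structure behind a Hadamard transform is familiar from Forrelation [1].

**Notation.** We write $d_{\ell^1}(\mathbf q,\mathcal S)=\min_{\mathbf v\in\mathcal S}\|\mathbf q-\mathbf v\|_1$, $[m]=\{1,\dots,m\}$, and $t_+=\max(t,0)$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive numerical constants that may change from line to line. We do not optimize constants.

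## 2. The Model and Main Results

Fix a database $\mathcal S_1,\dots,\mathcal S_n$. A query $\mathbf q$ is *$\varepsilon$-separated* if, for some $i$,
$$(1+\varepsilon)\,d_{\ell^1}(\mathbf q,\mathcal S_i)<d_{\ell^1}(\mathbf q,\mathcal S_j)\qquad\text{for all }j\ne i .$$

A *scheme with $d$ measurements* is a randomized algorithm that observes the exact real numbers $\langle\mathbf p_1,\mathbf q\rangle,\dots,\langle\mathbf p_d,\mathbf q\rangle$ and outputs an index. For each $\varepsilon$-separated query, it must output the nearest subspace with probability at least $2/3$. It may depend on the database in any way, and its computation is unrestricted apart from Borel measurability. Each $\mathbf p_t$ may depend on earlier answers. If none does, the scheme is *nonadaptive*.

**Theorem 2.1.** *There are numerical constants $c,C,\varepsilon_0>0$ with the following property. Let $r\ge1$, $n\ge2$ and $0<\varepsilon\le\varepsilon_0$ satisfy $\varepsilon\log r\le1$, and put*
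$$L=1+\frac{\log r}{\log(1/\varepsilon)} .$$
*Then there are $n$ subspaces of dimension $r$ in $\mathbb R^D$, with $D\le C(r+\log n)/\varepsilon^2$, for which every scheme has*
$$d\ \ge\ \frac{c}{\varepsilon^2}\Big(\frac r{L^2}+\log n\Big).$$
*For nonadaptive schemes, the same statement holds with $L$ in place of $L^2$.*

We compare this bound with the following scheme.

> **Preprocessing:** Draw $\mathbf P\in\mathbb R^{d\times D}$ with iid standard Cauchy entries, and store each $\mathbf P\mathcal S_i$.
>
> **Search:** Return an index $i$ minimizing $\inf_{\mathbf v\in\mathcal S_i}\operatorname{median}_{t\in[d]}|(\mathbf P\mathbf q-\mathbf P\mathbf v)_t|$.

**Theorem 2.2** (essentially [11, 2])**.** *For every database and every $\varepsilon\in(0,1)$, this is a valid scheme once $d\ge C(r+\log n)/\varepsilon^2$.*

Fix $a>0$, and suppose that $r\le\varepsilon^{-a}$ and that $\varepsilon$ is small enough in terms of $a$. Then $L\le1+a$, so the theorems match up to a factor depending only on $a$. Moreover, $d=\Omega_a(D)$ on the hard database: no scheme compresses the query by more than a constant factor.

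The case $n=2$ also bounds the cost of estimating a single distance.

**Corollary 2.3.** *Let $r,\varepsilon$ be as in Theorem 2.1. There is an $r$-dimensional subspace $\mathcal S$ for which estimating $d_{\ell^1}(\mathbf q,\mathcal S)$ within a factor $1\pm\varepsilon/3$, with probability $2/3$ for each $\mathbf q$, requires $cr/(\varepsilon L)^2$ adaptive linear measurements.*

These results concern the number of measurements only. The median decoder is nonconvex, and we make no claim about its running time. Theorem 2.1 applies to the convex decoder of [19], but it does not determine the best dimension for that particular decoder. We also do not know whether some loss in $L$ is necessary.

## 3. A Sketch of the Analysis

Define the *gain* of a subspace as $\|\mathbf q\|_1-d_{\ell^1}(\mathbf q,\mathcal S)$. A query is $\varepsilon$-separated whenever one gain exceeds all the others by more than $\varepsilon\|\mathbf q\|_1$.

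We hide a vector in slight biases of the signs of the query's pixels. We then need two properties:

- (i) a fixed subspace has large or small gain according to the type of the hidden vector;
- (ii) few measurements reveal almost nothing about that type.

This section states the ingredients. The appendices contain the full proofs.

### 3.1. Hiding biases in the signs

Take $N$ *cells* of $T$ pixels each, with $T$ even, and let $M=NT$. In each cell, give half of the pixels the offset $o_i=1$ and the other half $o_i=-1$.

For $\boldsymbol\beta\in[-1,1]^N$, we define a law $Q(\boldsymbol\beta)$ on $\mathbb R^M$ with independent pixels. Pixel $i$ of cell $h$ is
$$q^\circ_i=y_i+y_i'+o_i+u_i+u_i' .$$
Here $y_i,y_i'$ are uniform signs with $\mathbb E\,y_iy_i'=-o_i\beta_h$, and $u_i,u_i'$ are independent and uniform on $[-\frac14,\frac14]$.

Always $\frac12\le|q_i^\circ|\le\frac72$. The sign of $q_i^\circ$ differs from $o_i$ exactly when $y_i=y_i'=-o_i$, which has probability $(1-o_i\beta_h)/4$. Hence $\mathbb E\operatorname{sign}q_i^\circ=(o_i+\beta_h)/2$, and the average sign $\sigma_h$ in cell $h$ has mean $\beta_h/2$.

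For $\mathbf v\in\mathbb R^N$, let $\hat{\mathbf v}\in\mathbb R^M$ equal $v_h$ throughout cell $h$. Convexity of the absolute value gives
$$\|\mathbf q^\circ\|_1-\|\mathbf q^\circ-\hat{\mathbf v}\|_1\le T\langle\boldsymbol\sigma,\mathbf v\rangle,\qquad\text{with equality if }\|\mathbf v\|_\infty\le\tfrac12. \tag{3.1}$$

So the $\ell^1$ objective is exactly linear on a cube, with slope proportional to the biases on average. The mean of $\mathbf q^\circ$, however, does not depend on the biases.

### 3.2. Bounded growth for adaptive measurements

The following lemma is the basis of (ii).

**Lemma 3.1** (Growth in the Complex Plane)**.** *Fix $\mathbf s\in\{\pm1\}^M$. Let $(y_i,y_i')$, $i\in[M]$, be independent pairs of uniform signs with correlations $ts_i$, and let $\mathbf u,\mathbf u'$ be as above. Suppose that an algorithm makes $d$ adaptive linear measurements of $\mathbf y+\mathbf y'+\mathbf u+\mathbf u'$, where $1\le d<M$, and accepts with probability $A(t)$. Then $A$ is a polynomial, and*
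$$|A(z)|\le\exp(\Xi|z|^2)\qquad\text{for all }z\in\mathbb C\text{ with }|z|\le\tfrac12,$$
*where $\Xi=24\sqrt{dM}$. For a nonadaptive algorithm one may take $\Xi=6d$.*

A function with this growth and a zero of high order at the origin is very small near the origin. We create such a zero with two codes.

**Lemma 3.2.** *There are constants $\kappa\in(0,1)$ and $b_0$ such that, for each $b\ge b_0$, there are disjoint sets $\mathcal C_0,\mathcal C_1\subset\{\pm1\}^b$, each of size $2^{\lfloor b/1000\rfloor}$, with these properties:*

*(a) $|\langle\mathbf c,\mathbf c'\rangle|\le b/20$ for all distinct $\mathbf c,\mathbf c'\in\mathcal C_0\cup\mathcal C_1$;*

*(b) every polynomial of degree less than $k=\lceil\kappa b\rceil$ has the same mean on $\mathcal C_0$, on $\mathcal C_1$, and on $\{\pm1\}^b$.*

**Lemma 3.3.** *Let $\mathcal C_0,\mathcal C_1\subset\{\pm1\}^b$ satisfy (b) for some $k\ge1$. Fix $\boldsymbol\beta^0\in[-\frac12,\frac12]^N$, and give each cell $h$ a label $l(h)\in[b]$ and a sign $s_h$. Consider an algorithm with $1\le d<M$ measurements. For $t\in[-1,1]$, let $A_{\mathbf c}(t)$ be its acceptance probability under $Q(\boldsymbol\beta)$, where*
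$$\beta_h=\beta^0_h+\tfrac12\,t\,s_h\,c_{l(h)} .$$
*Then the polynomial $F=\mathbb E_{\mathbf c\in\mathcal C_1}A_{\mathbf c}-\mathbb E_{\mathbf c\in\mathcal C_0}A_{\mathbf c}$ vanishes to order at least $k$ at $0$, and $|F(z)|\le2\exp(\Xi|z|^2)$ for $|z|\le\frac12$.*

### 3.3. A subspace that recognizes the code

The hidden vector consists of $G\approx r/b$ codewords, all from $\mathcal C_0$ or all from $\mathcal C_1$. Extra coordinates of the subspace penalize correlation with any word of $\mathcal C_0$. These coordinates add to every distance, so we keep $b$ at most about $\log_2(1/\varepsilon)$.

If each codeword had its own cells, a scheme could simply examine one codeword. We therefore spread the codewords over all cells. Let $G$ be a power of two, let $\mathbf H$ be a $G\times G$ Hadamard matrix, and define the orthogonal matrix
$$\mathbf U=G^{-1/2}\,\mathbf H\otimes\mathbf I_b .$$

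To have equality in (3.1), we need a vector that correlates with the hidden one and stays bounded after multiplication by $\mathbf U$. The next lemma provides it.

**Lemma 3.4.** *If $b_0$ is large enough, there is a numerical constant $B\ge1$ with the following property. For at least $99\%$ of the vectors $\mathbf c\in\mathcal C_1^G$, some $\mathbf c'\in\mathcal C_1^G$ differs from $\mathbf c$ in more than half of the $G$ blocks and satisfies $\|\mathbf U(\mathbf c-\mathbf c')\|_\infty\le B$.*

We prove (ii) by changing the type of one block at a time. Each change must move the acceptance probability by much less than $1/G$, which calls for a zero of order about $\log G$. When this exceeds $k$, we cancel the intermediate orders by rescaling a tiny fraction of the blocks. This step is the source of the factor $L$.

**Lemma 3.5.** *Let $1\le k\le K$ be integers and $R\ge K/k$. There is a signed measure $\omega$ on $[-R,R]$, of total variation at most $(eK/(kR))^k$, such that $\int\rho^m\,d\omega(\rho)=1$ for all integers $k\le m\le K$.*

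These lemmas yield the two terms of Theorem 2.1.

**Proposition 3.6.** *Let $r\ge b_0$, $\varepsilon\le\varepsilon_0$ and $\varepsilon\log r\le1$. There are two subspaces of dimension at most $r$, in ambient dimension at most $Cr/\varepsilon^2$, for which every scheme has $d\ge cr/(\varepsilon^2L^2)$ and every nonadaptive scheme has $d\ge cr/(\varepsilon^2L)$.*

**Proposition 3.7.** *Let $n\ge2$ and $\varepsilon\le\varepsilon_0$. There is a database of between $2$ and $n$ lines, in ambient dimension at most $C\varepsilon^{-2}\log n$, for which every scheme has $d\ge c\,\varepsilon^{-2}\log n$.*

## Appendix A. Notation and Preliminaries

For functions on $\{\pm1\}^M$, norms refer to the uniform measure, and $\langle f,g\rangle=\mathbb E fg$. For $z\in\mathbb C$, let
$$T_zf(\mathbf y')=\mathbb E_{\mathbf y}\Big[f(\mathbf y)\prod_i(1+zy_iy_i')\Big].$$
This operator multiplies the Fourier coefficients of degree $m$ by $z^m$. In particular, $\|T_zf\|_2=\|T_{|z|}f\|_2$.

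**Theorem A.1** (Bonami [5], Beckner [4])**.** *Let $f$ be real-valued, let $t$ be real with $0<|t|\le1$, and put $p=1+t^2$ and $p'=p/(p-1)$. Then*
$$\|T_tf\|_2\le\|f\|_p\qquad\text{and}\qquad\|T_{\mathrm it}f\|_{p'}\le\|f\|_p .$$

**Theorem A.2** (Geometric Brascamp–Lieb Inequality [3])**.** *Suppose that unit vectors $\boldsymbol\theta_i$ in a Euclidean space $E$ and weights $\lambda_i>0$ satisfy $\sum_i\lambda_i\boldsymbol\theta_i\boldsymbol\theta_i^\top=\mathbf I_E$. Then, for all integrable $\phi_i:\mathbb R\to[0,\infty)$,*
$$\int_E\prod_i\phi_i(\langle\mathbf x,\boldsymbol\theta_i\rangle)^{\lambda_i}\,d\mathbf x\le\prod_i\Big(\int\phi_i\Big)^{\lambda_i}.$$

The next consequence is known [3, 15]. We include its proof because we need it on every slice, not just almost every slice.

**Lemma A.3.** *Let $\mathbf P\in\mathbb R^{d\times M}$, $d<M$, have orthonormal rows. Let $\gamma_i$ be the squared norm of its $i$th column, so that $\sum_i\gamma_i=d$. For every $\mathbf v\in\mathbb R^d$ and all bounded integrable $h_i\ge0$,*
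$$\int_{\mathbf P\mathbf x=\mathbf v}\prod_ih_i(x_i)\,d\mathbf x\le e^{d/2}\prod_i\Big(\int h_i\Big)^{1-\gamma_i}(\sup h_i)^{\gamma_i}.$$

*Proof.* Fix a point $\mathbf x^0$ of the slice. Put $E=\ker\mathbf P$ and $\lambda_i=1-\gamma_i$. Factors with $\lambda_i=0$ are constant on the slice and are at most $\sup h_i$.

For the other indices, write the projection of the $i$th basis vector onto $E$ as $\sqrt{\lambda_i}\,\boldsymbol\theta_i$. Apply Theorem A.2 to $\phi_i(t)=h_i(x_i^0+\sqrt{\lambda_i}\,t)^{1/\lambda_i}$. We have
$$\Big(\int\phi_i\Big)^{\lambda_i}\le\lambda_i^{-\lambda_i/2}\Big(\int h_i\Big)^{\lambda_i}(\sup h_i)^{\gamma_i},$$
and $\lambda_i^{-\lambda_i/2}\le e^{\gamma_i/2}$. ∎

## Appendix B. Proof of Lemma 3.1

The claimed bound is preserved under averaging, so we may assume that the algorithm is deterministic. By Gram–Schmidt, we may also assume that its measurement vectors are orthonormal along every run.

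**Factoring the transcript.** Put $\mathbf x=\mathbf y+\mathbf u$ and $\mathbf x'=\mathbf y'+\mathbf u'$. Record each measurement separately on $\mathbf x$ and on $\mathbf x'$. This gives a transcript $\mathbf w=(\mathbf v,\mathbf v')\in\mathbb R^{2d}$, which determines both the measurement matrix $\mathbf P_{\mathbf w}$ and the decision. The inputs with transcript $\mathbf w$ form the product set
$$\{\mathbf P_{\mathbf w}\mathbf x=\mathbf v\}\times\{\mathbf P_{\mathbf w}\mathbf x'=\mathbf v'\}.$$
Apply Fubini's theorem once per measurement, each time splitting off a unit direction orthogonal to the earlier ones. It follows that integrating over $(\mathbf x,\mathbf x')$ is the same as integrating over this product set and then over $\mathbf w$.

Let $h=2\cdot\mathbf 1_{[-1/4,1/4]}$ be the noise density, and define
$$f_{\mathbf w}(\mathbf y)=\int_{\mathbf P_{\mathbf w}\mathbf x=\mathbf v}\prod_ih(x_i-y_i)\,d\mathbf x,\qquad g_{\mathbf w}(\mathbf y)=\int_{\mathbf P_{\mathbf w}\mathbf x=\mathbf v'}\prod_ih(x_i-s_iy_i)\,d\mathbf x .$$
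The pair $(\mathbf y,\mathbf y')$ has density $\prod_i(1+ts_iy_iy_i')$ with respect to the uniform measure. Hence $A$ is the polynomial
$$A(z)=\int_{\text{accepting }\mathbf w}\langle g_{\mathbf w},T_zf_{\mathbf w}\rangle\,d\mathbf w. \tag{B.1}$$
The function $\mu(\mathbf w)=\|f_{\mathbf w}\|_1\|g_{\mathbf w}\|_1$ is the probability density of the transcript at $t=0$.

**Bounding the factors.** Lemma A.3 gives $f_{\mathbf w},g_{\mathbf w}\le(2\sqrt e)^d\le4^d$.

Next, let $\bar h$ be the indicator of $\{\frac34\le|x|\le\frac54\}$, which is the density of each $x_i$. Then $\|f_{\mathbf w}\|_1$ is the integral of $\prod_i\bar h(x_i)$ over the slice. Put $\boldsymbol\theta=\mathbf P_{\mathbf w}^\top\mathbf v/2$ and $h_i(x)=\bar h(x)e^{\theta_ix}$. Then
$$\int h_i\le\cosh(5\theta_i/4)\le e^{\theta_i^2},\qquad\sup h_i\le e^{5|\theta_i|/4}\le e^{\theta_i^2+1/2}.$$
On the slice, $\langle\boldsymbol\theta,\mathbf x\rangle=\|\mathbf v\|_2^2/2$. Also $\|\boldsymbol\theta\|_2^2=\|\mathbf v\|_2^2/4$. Lemma A.3 therefore gives
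$$\|f_{\mathbf w}\|_1\le\exp\big(d-\|\mathbf v\|_2^2/4\big).$$
The same bound holds for $g_{\mathbf w}$ with $\mathbf v'$ in place of $\mathbf v$. Consequently $\int\sqrt\mu\le(8\pi e)^d$.

Let $1\le p\le2$ and $\alpha=1-1/p\le\frac12$. Using $\|f\|_p\le\|f\|_1^{1-\alpha}\|f\|_\infty^\alpha$ and then Hölder's inequality, we obtain
$$\int\|f_{\mathbf w}\|_p\|g_{\mathbf w}\|_p\,d\mathbf w\le16^{d\alpha}\int\mu^{1-\alpha}\le16^{d\alpha}\Big(\int\sqrt\mu\Big)^{2\alpha}\le e^{12d\alpha}. \tag{B.2}$$

**Three estimates.** For $|z|\le\frac12$ we claim that
$$\log|A(z)|\le\begin{cases}12d|z|^2&\text{if }z\text{ is purely imaginary},\\ 6d&\text{always},\\ M(\operatorname{Im}z)^2&\text{always}.\end{cases} \tag{B.3}$$

The first estimate follows from (B.1), Hölder's inequality, Theorem A.1, and (B.2) with $p=1+|z|^2$. The second follows from $\|T_zf\|_2\le\|f\|_2$ and (B.2) with $p=2$.

For the third, note that $A(z)$ is the uniform average of a $[0,1]$-valued function times $\prod_i(1+zs_iy_iy_i')$. Therefore
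$$|A(z)|\le\Big(\frac{|1+z|+|1-z|}2\Big)^M .$$
Since $1\pm\operatorname{Re}z\ge\frac12$, we have $|1\pm z|\le1\pm\operatorname{Re}z+(\operatorname{Im}z)^2$. This gives the third estimate.

**Interpolating.** The estimates (B.3) are symmetric about both axes, so it suffices to treat the first quadrant. Define $\varphi\in(0,\pi/2)$ by $\sin\varphi=\sqrt{d/M}$. If $0\le\arg z\le\varphi$, the third estimate gives $\log|A(z)|\le d|z|^2$, which is enough.

Now consider the sector
$$\Sigma=\{z:\ |z|\le\tfrac12,\ \varphi\le\arg z\le\pi/2\}.$$
By (B.3), $\log|A(z)|\le24d|z|^2$ on all three parts of its boundary. The function $\psi(z)=e^{-\mathrm i(\pi/2+\varphi)}z^2$ satisfies
$$\operatorname{Re}\psi(z)=|z|^2\sin(2\arg z-\varphi)\ge|z|^2\sqrt{d/M}\qquad\text{on }\Sigma .$$
Hence $A(z)\exp(-24\sqrt{dM}\,\psi(z))$ has modulus at most $1$ on the boundary. By the maximum principle, the same holds throughout $\Sigma$. This proves the adaptive bound.

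**The nonadaptive case.** Now $\mathbf P$ is fixed, so $f_{\mathbf w}=f_{\mathbf v}$ depends only on $\mathbf v$. The left side of (B.2) equals $(\int\|f_{\mathbf v}\|_p\,d\mathbf v)^2$. Integrating out $\mathbf v'$ in (B.1) gives $A(z)=\int\langle a_{\mathbf v},T_zf_{\mathbf v}\rangle\,d\mathbf v$ with $0\le a_{\mathbf v}\le1$. By Theorem A.1,
$$|A(z)|\le\int\|T_{|z|}f_{\mathbf v}\|_2\,d\mathbf v\le\int\|f_{\mathbf v}\|_{1+|z|^2}\,d\mathbf v\le e^{6d|z|^2}.\qquad∎$$

## Appendix C. Proofs of Lemmas 3.2–3.5

*Proof of Lemma 3.2.* We use the standard random linear code. Put $j=\lfloor b/1000\rfloor$, and choose a uniformly random linear map $\Phi:\mathbb F_2^{j+1}\to\mathbb F_2^b$.

By Hoeffding's inequality, the probability that some $\mathbf v\ne0$ has $|\sum_l(-1)^{(\Phi\mathbf v)_l}|>b/20$ is at most $2^{j+2}e^{-b/800}$.

For nonempty $J\subset[b]$, the functional $\mathbf v\mapsto\sum_{l\in J}(\Phi\mathbf v)_l$ vanishes on $\{v_{j+1}=0\}$ with probability $2^{-j}$. If $\kappa$ is small enough, at most $(e/\kappa)^{\kappa b}\le2^{b/2000}$ sets have $|J|<\kappa b$.

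For large $b$, some $\Phi$ avoids all of these events. Take $\mathcal C_\iota=\{(-1)^{\Phi\mathbf v}:v_{j+1}=\iota\}$ for $\iota\in\{0,1\}$. By linearity, avoiding the first kind of event gives injectivity and (a). Avoiding the second gives mean zero, on both codes, to every nonconstant multilinear monomial of degree less than $k$. This is (b). ∎

*Proof of Lemma 3.3.* The acceptance probability under $Q(\boldsymbol\beta)$ is a polynomial in $\boldsymbol\beta$. So the coefficient of $t^m$ in $A_{\mathbf c}(t)$ is a polynomial of degree at most $m$ in $\mathbf c$. Property (b) then gives the zero of order $k$.

For the growth bound, fix $\mathbf c$ and toss a fair coin for each pixel $i$ of each cell $h$. On heads, draw its signs with correlation $-2o_i\beta_h^0$. On tails, use correlation $-o_is_hc_{l(h)}t$. This generates $Q(\boldsymbol\beta)$.

Condition on the coins and on the heads pixels, whose joint law does not involve $t$. After known quantities are subtracted, what remains is an algorithm as in Lemma 3.1 acting on the tails pixels. We append ignored pixels to restore their number to $M$. Applying that lemma and averaging gives $|A_{\mathbf c}(z)|\le\exp(\Xi|z|^2)$. ∎

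*Proof of Lemma 3.4.* Put $N=Gb$ and $j=\lfloor b/1000\rfloor$. Let $Z(\mathbf c)$ be $\mathbf U\mathbf c/B$ with each coordinate rounded to the nearest integer. Rounding at most doubles absolute values, so
$$\|Z(\mathbf c)\|_1\le2\|\mathbf U\mathbf c\|_1/B\le2N/B .$$
At most $2^m\binom{N+m}m$ integer vectors have $\ell^1$ norm at most $m$. Thus $Z$ takes at most $(e(B+2))^{2N/B}$ values. This is at most $2^{N/10^4}$ if $B$ is a large enough constant.

Call $\mathbf c$ *bad* if every $\mathbf c'$ with $Z(\mathbf c')=Z(\mathbf c)$ agrees with $\mathbf c$ in at least half of the blocks. A level set of $Z$ that contains a bad vector has at most $2^G2^{jG/2}$ elements. The fraction of bad vectors is therefore at most
$$2^{G(b/10^4+1-j/2)},$$
which is at most $0.01$ for $b\ge b_0$. Finally, $Z(\mathbf c')=Z(\mathbf c)$ implies $\|\mathbf U(\mathbf c-\mathbf c')\|_\infty\le B$. ∎

*Proof of Lemma 3.5.* Let $p$ be a real polynomial in $\operatorname{span}(\rho^k,\dots,\rho^K)$ with $|p|\le1$ on $[-R,R]$. Bernstein's lemma on polynomial growth states that
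$$|p(R\zeta)|\le\max_\pm\big|\zeta\pm\sqrt{\zeta^2-1}\big|^K\qquad(\zeta\in\mathbb C).$$
Since $|\zeta|+\sqrt{1+|\zeta|^2}\le e^{|\zeta|}$, we get $|p|\le e^k$ on the circle of radius $kR/K\ge1$. The maximum principle applied to $p(z)/z^k$ gives $|p(1)|\le(eK/(kR))^k$.

By the Hahn–Banach theorem, the functional $p\mapsto p(1)$ extends to $C[-R,R]$ with the same norm. The Riesz representation theorem supplies $\omega$. ∎

## Appendix D. Proof of Proposition 3.6

### D.1. Parameters

Take $b_0$ large enough that $\kappa b_0\ge3$. Set
$$\tau=200B\varepsilon,\qquad b=\min\big(r,\lfloor\log_2(1/\tau)\rfloor\big).$$
Then $b\ge b_0$ if $\varepsilon_0$ is small. Let $G$ be the largest power of two with $N:=Gb\le r$, so that $N>r/2$. Let $T$ be an even integer in $[10^8\tau^{-2},\,2\cdot10^8\tau^{-2}]$, and put $M=NT$.

With $\mathcal C_0,\mathcal C_1,k$ from Lemma 3.2, define
$$K=k+\lceil\log(100G)\rceil,\qquad R=C_1K/k .$$
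Here $C_1$ is a numerical constant, chosen below. The constant $\varepsilon_0$ is chosen last.

If $G=1$, then $K/k\le6$. If $G\ge2$, then $b=\lfloor\log_2(1/\tau)\rfloor$ and $K/k\le1+(6+\log r)/k$, where $\log r\le1/\varepsilon$. In both cases, for small $\varepsilon_0$,
$$K/k\le CL\qquad\text{and}\qquad K/k\le4^b. \tag{D.1}$$

Let $\omega=\omega^+-\omega^-$ be the measure from Lemma 3.5, and let $W$ be its total variation. Since $b\le k/\kappa$ and $k\ge3$, we can choose $C_1$ so that
$$WR^2\le C_1^2\big(16^{1/\kappa}e/C_1\big)^k\le10^{-4}. \tag{D.2}$$

Finally, for small $\varepsilon_0$,
$$\tau R\le\frac1{32}\qquad\text{and}\qquad\Big(\tau^2+\frac{\tau R}{\sqrt G}\Big)\log(2N)\le\frac1{200}. \tag{D.3}$$
The first inequality holds because $\varepsilon L\le\varepsilon+1/\log(1/\varepsilon)$. For the second, note that $\tau^2\log(2N)\le C\varepsilon$. Also $R\le C(1+\log G)$, so
$$\frac{\tau R\log(2N)}{\sqrt G}\le C\tau\log(2b)\,\frac{(1+\log G)^2}{\sqrt G}\le C\tau\log(2b),$$
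which tends to $0$ with $\varepsilon$.

### D.2. Two distributions of queries

For $\iota\in\{0,1\}$, let $\mathcal U_\iota$ be the uniform law on $\mathcal C_\iota$. Let $\pi_\iota$ be the law of $\rho\mathbf c\in\mathbb R^b$ when $(\rho,\mathbf c)$ is drawn from
$$\frac{\delta_1\otimes\mathcal U_\iota+\omega^-\otimes\mathcal U_\iota+\omega^+\otimes\mathcal U_{1-\iota}}{1+W}.$$
Call a draw *regular* if it comes from the first term. For any bounded measurable $\phi$,
$$\mathbb E_{\pi_1}\phi-\mathbb E_{\pi_0}\phi=\frac1{1+W}\int\Big(\mathbb E_{\mathcal C_1}\phi(\rho\mathbf c)-\mathbb E_{\mathcal C_0}\phi(\rho\mathbf c)\Big)\,d(\delta_1-\omega)(\rho). \tag{D.4}$$

In *case $\iota$*, draw $\boldsymbol\nu=(\boldsymbol\nu_1,\dots,\boldsymbol\nu_G)$ with independent blocks from $\pi_\iota$. Set $\boldsymbol\beta=\tau\mathbf U\boldsymbol\nu$, replacing it by $\mathbf 0$ if it lies outside $[-1,1]^N$. Then draw $\mathbf q^\circ\sim Q(\boldsymbol\beta)$.

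Under either prior, each coordinate of a block has mean $0$, variance at most $2$, and magnitude at most $R$. Let $\boldsymbol\beta^{(g)}$ be $\tau\mathbf U\boldsymbol\nu$ computed with block $g$ of $\boldsymbol\nu$ set to zero. Each coordinate of $\boldsymbol\beta^{(g)}$ is a sum of independent terms, one from each other block. Bernstein's tail inequality and (D.3) give
$$\mathbb P\Big[\|\boldsymbol\beta^{(g)}\|_\infty>\tfrac12\Big]\le2N\exp\Big(-\frac1{16(\tau^2+\tau R/\sqrt G)}\Big)\le\frac1{100G}. \tag{D.5}$$
This remains true if some blocks follow $\pi_0$ and the others follow $\pi_1$. Outside the event in (D.5) no replacement occurs, because $\tau R\le\frac1{32}$.

### D.3. The database

All query coordinates other than $\mathbf q^\circ$ are deterministic. Put $\Gamma=T\tau/(2B)$. The subspace $\mathcal S_1$ is the image of a linear map of $\mathbf x=(\mathbf x_1,\dots,\mathbf x_G)\in\mathbb R^N$. On the pixels, this map equals $\hat{\mathbf v}$ with $\mathbf v=\mathbf U\mathbf x/B$.

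We add penalties by a standard device. Given a linear form $\phi$, a threshold $\theta>0$ and a weight $\lambda>0$, append two coordinates. On them the query equals $\frac\lambda2(\theta,-\theta)$, and the map equals $\frac\lambda2(\phi(\mathbf x),\phi(\mathbf x))$. They contribute $\lambda\theta$ to $\|\mathbf q\|_1$ and $\lambda\max(\theta,|\phi(\mathbf x)|)$ to the residual. Their effect on the gain is therefore $-\lambda(|\phi(\mathbf x)|-\theta)_+$.

We use two families of penalties:

- for each coordinate $x_i$ of $\mathbf x$, threshold $1$ and weight $\Gamma/\tau$;
- for each form $\langle\mathbf a,\mathbf x_g\rangle$ with $g\in[G]$ and $\mathbf a\in\mathcal C_0$, threshold $b/20$ and weight $\Gamma$.

Append one last coordinate, on which the query equals $0.14\,\Gamma N$ and $\mathcal S_1$ vanishes. Let $\mathcal S_2$ be this coordinate axis. Its gain is exactly $0.14\,\Gamma N$.

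Since $|\mathcal C_0|\le2^b\le1/\tau$, the ambient dimension is at most $Cr/\varepsilon^2$, and
$$\|\mathbf q\|_1\le\tfrac72M+\tfrac12M+\tfrac1{40}M+0.07M\le5M .$$

### D.4. The queries are separated

We claim that, with probability at least $0.95$, the query is $\varepsilon$-separated and its nearest subspace is $\mathcal S_1$ in case 1 and $\mathcal S_2$ in case 0.

In case $\iota$, set $\mathbf c_g=\boldsymbol\nu_g$ for regular blocks. For the other blocks, let $\mathbf c_g$ be a fresh uniform word of $\mathcal C_\iota$. Then $\mathbf c$ is uniform on $\mathcal C_\iota^G$. Define
$$\boldsymbol\xi=\frac2\tau\,\mathbf U^\top\Big(\boldsymbol\sigma-\frac{\boldsymbol\beta}2\Big),\qquad\boldsymbol\zeta=\boldsymbol\nu-\mathbf c+\boldsymbol\xi .$$

Given $\boldsymbol\beta$, each $\xi_i$ is a centered linear combination of independent signs. Its squared coefficients sum to $4/(\tau^2T)\le4\cdot10^{-8}$. Together with (D.2), this gives
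$$\mathbb E\|\boldsymbol\zeta\|_1\le N\big(W(R+1)+2\cdot10^{-4}\big)\le4\cdot10^{-4}N .$$
By Markov's inequality, $\|\boldsymbol\zeta\|_1\le0.02N$ with probability at least $0.98$.

By Hoeffding's inequality and $N\le e^{1/\varepsilon}$, we have $\|\boldsymbol\xi\|_\infty\le1/(2\tau)$ with probability at least $0.99$. Also $R+1\le1/(2\tau)$. By (D.5), replacement occurs with probability at most $0.01$. So, with probability at least $0.96$,
$$\mathbf U^\top\boldsymbol\sigma=\tfrac\tau2(\mathbf c+\boldsymbol\zeta),\qquad\|\boldsymbol\zeta\|_1\le0.02N,\qquad\|\boldsymbol\zeta\|_\infty\le1/\tau. \tag{D.6}$$

Assume (D.6). By (3.1), the point of $\mathcal S_1$ with parameter $\mathbf x$ achieves gain at most
$$\Gamma\Big[\langle\mathbf c+\boldsymbol\zeta,\mathbf x\rangle-\frac1\tau\sum_i(|x_i|-1)_+-\sum_g\sum_{\mathbf a\in\mathcal C_0}\Big(|\langle\mathbf a,\mathbf x_g\rangle|-\frac b{20}\Big)_+\Big], \tag{D.7}$$
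with equality if $\|\mathbf U\mathbf x\|_\infty\le B/2$.

*Case 0.* Keep only the term $\mathbf a=\mathbf c_g$ in the last sum. After its penalty is subtracted, each $\langle\mathbf c_g,\mathbf x_g\rangle$ contributes at most $b/20$. Also $\zeta_ix_i-\tau^{-1}(|x_i|-1)_+\le|\zeta_i|$. So the gain of $\mathcal S_1$ is at most $0.07\,\Gamma N$.

*Case 1.* Except with further probability $0.01$, Lemma 3.4 supplies a vector $\mathbf c'$. Take $\mathbf x=(\mathbf c-\mathbf c')/2$. Then $\|\mathbf x\|_\infty\le1$ and $\|\mathbf U\mathbf x\|_\infty\le B/2$. By Lemma 3.2(a), all penalties in (D.7) vanish, and
$$\langle\mathbf c,\mathbf x\rangle=\sum_g\frac{b-\langle\mathbf c_g,\mathbf c_g'\rangle}2\ge\frac G2\cdot\frac{19b}{40}=0.2375N .$$
So the gain of $\mathcal S_1$ is at least $0.21\,\Gamma N$.

In each case the two gains differ, in the claimed direction, by at least
$$0.07\,\Gamma N=7\varepsilon M>\varepsilon\|\mathbf q\|_1 .$$
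This proves the claim.

Say that a scheme *accepts* if it outputs $\mathcal S_1$. By the claim, its acceptance probabilities in the two cases differ by at least
$$2\cdot0.95\cdot\tfrac23-1>\tfrac14. \tag{D.8}$$

### D.5. Few measurements cannot distinguish the cases

We may regard the scheme as measuring $\mathbf q^\circ$ alone. If $d\ge M$ there is nothing to prove, and $d=0$ contradicts (D.8). So let $1\le d<M$.

Put $z_0=16\tau R/\sqrt G$, which is at most $\frac12$ by (D.3). Suppose, for a contradiction, that
$$\Xi z_0^2\le K. \tag{D.9}$$

Change the priors of the blocks from $\pi_0$ to $\pi_1$, one block at a time. At step $g$, condition on all the other blocks. By (D.5), except with probability $1/(100G)$, we have $\|\boldsymbol\beta^{(g)}\|_\infty\le\frac12$. If then $\boldsymbol\nu_g=\rho\mathbf c$, the bias of cell $(g',l)\in[G]\times[b]$ is
$$\beta^{(g)}_{g',l}+\tfrac12\,t\,H_{g'g}\,c_l,\qquad t=\frac{2\tau\rho}{\sqrt G},\qquad|t|\le\frac{z_0}8 .$$

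This is the setting of Lemma 3.3. Let $F(z)=\sum_{m\ge k}F_mz^m$ be the polynomial it provides. By (D.4), the conditional acceptance probability changes by
$$\frac1{1+W}\int F\Big(\frac{2\tau\rho}{\sqrt G}\Big)\,d(\delta_1-\omega)(\rho).$$

The terms with $k\le m\le K$ integrate to zero, by Lemma 3.5. Cauchy's estimate and (D.9) give $|F_m|\le2e^Kz_0^{-m}$. The measure $\delta_1-\omega$ has total variation at most $1+W$. So the change has absolute value at most
$$2e^K\sum_{m>K}8^{-m}\le(e/8)^K\le e^{-K}\le\frac1{100G}.$$

Including the exceptional events, the $G$ steps change the acceptance probability by at most $0.02$ in total. This contradicts (D.8), so (D.9) fails.

Using $k\ge\kappa b$, $M\le CGb/\tau^2$ and (D.1), we conclude that
$$\Xi>\frac K{z_0^2}=\frac1{256C_1^2}\cdot\frac{Gk}{\tau^2}\cdot\frac kK\ge\frac{cM}L .$$
With $\Xi=24\sqrt{dM}$ this gives $d\ge cM/L^2$. With $\Xi=6d$ it gives $d\ge cM/L$. Since $M\ge cr/\varepsilon^2$, the proposition follows. ∎

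## Appendix E. Proof of Proposition 3.7

If $\lfloor\log_2n\rfloor\ge b_0$, take $b=\lfloor\log_2n\rfloor$ and use Lemma 3.2. Otherwise take $b=k=1$, $\mathcal C_1=\{1\}$ and $\mathcal C_0=\{-1\}$. In both cases:

- $b\ge c\log n$, $k\ge\kappa b$, and $|\mathcal C_1|\le n-1$;
- property (b) holds;
- distinct words have inner product at most $b/20$.

Keep $\tau$ and $T$ as in Appendix D. Use $N=b$ cells, so that $M=bT$. In case $\iota$, draw $\mathbf c$ uniformly from $\mathcal C_\iota$ and draw $\mathbf q^\circ\sim Q(\tau\mathbf c)$. The query is
$$\mathbf q=(\mathbf q^\circ,\ M,\ \tau M/8),$$
so $\|\mathbf q\|_1\le5M$.

The database contains the line spanned by $(\hat{\mathbf a}/2,M,0)$ for each $\mathbf a\in\mathcal C_1$. It also contains a *reference line*, spanned by $(\mathbf 0,M,\tau M/8)$.

In each spanning vector, the entry $M$ agrees with the query and is at least the $\ell^1$ norm of the remaining entries. So the coefficient $1$ is optimal on every line. Write $\boldsymbol\sigma=\frac\tau2(\mathbf c+\boldsymbol\xi)$. By (3.1), the line of $\mathbf a$ and the reference line have gains
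$$M+\frac{T\tau}4\langle\mathbf c+\boldsymbol\xi,\mathbf a\rangle\qquad\text{and}\qquad M+\frac{T\tau}4\cdot\frac b2 .$$

As before, $\mathbb E\|\boldsymbol\xi\|_1\le2\cdot10^{-4}b$, so $\|\boldsymbol\xi\|_1\le0.02b$ with probability at least $0.99$. On this event, $\langle\mathbf c+\boldsymbol\xi,\mathbf a\rangle$ is at least $0.98b$ if $\mathbf a=\mathbf c$, and at most $0.07b$ otherwise. The line of $\mathbf c$ is therefore nearest in case 1, and the reference line is nearest in case 0. The margin is at least $\tau M/10>\varepsilon\|\mathbf q\|_1$.

Say that a scheme accepts if it does not output the reference line. We may again assume $1\le d<M$. Apply Lemma 3.3 with $\boldsymbol\beta^0=\mathbf 0$, $l(h)=h$ and $s_h=1$. Correctness of the scheme gives $F(2\tau)\ge0.3$.

Put $z_0=200\tau$, which is at most $\frac12$ for small $\varepsilon_0$. The maximum principle applied to $F(z)/z^k$ gives
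$$|F(2\tau)|\le2e^{\Xi z_0^2}\,100^{-k}.$$
Hence $\Xi z_0^2\ge k$. It follows that $\sqrt{dM}\ge cb/\tau^2\ge cM$, and so $d\ge cM\ge c\,\varepsilon^{-2}\log n$. ∎

## Appendix F. Summing up: Proof of Theorem 2.1 and Corollary 2.3

*Proof of Theorem 2.1.* If $r<b_0$, then $r\le C\log n$, and we use the database of Proposition 3.7. Otherwise we use whichever of Propositions 3.6 and 3.7 gives the larger bound. That bound is at least half of the sum of the two.

It remains to obtain exactly $n$ subspaces of dimension exactly $r$. Append $r+1$ coordinates on which the queries vanish. Adding some of these coordinate axes to a subspace does not change its distance to a query, so every dimension can be raised to $r$. Then fill the database with distinct $r$-dimensional subspaces supported on the new coordinates. These have gain zero, so they affect neither the nearest subspace nor the separation. A scheme for the enlarged database thus gives a scheme for the original one. ∎

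*Proof of Corollary 2.3.* Apply Theorem 2.1 with $n=2$. Suppose that each of the two distances can be estimated as described with $d$ measurements. Taking medians of a constant number of repetitions raises each success probability to $5/6$. Since $1+\varepsilon/3\le(1+\varepsilon)(1-\varepsilon/3)$, comparing the two estimates is a scheme with $Cd$ measurements. So at least one of the two subspaces requires $d\ge cr/(\varepsilon L)^2$. ∎

## Appendix G. Proof of Theorem 2.2

Fix $\mathbf q$, and let $V_i=\mathcal S_i+\operatorname{span}(\mathbf q)$. Consider the slabs $\{\mathbf p:|\langle\mathbf p,\mathbf w\rangle|\le1\}$ with $\mathbf w\in V_i$. Each is an intersection of two halfspaces from a class of VC dimension at most $r+2$. Hence the slabs have VC dimension $O(r)$.

We use the following uniform convergence theorem [20]. For a class of VC dimension $v$ and $d$ iid samples, with probability at least $1-\delta$ all empirical frequencies are within $C\sqrt{(v+\log(1/\delta))/d}$ of the true probabilities.

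Apply it to the rows of $\mathbf P$ with $\delta=1/(3n)$. With probability at least $2/3$, the deviations are at most $\varepsilon/20$ for all $i$ simultaneously.

By $1$-stability, a row $\mathbf p$ satisfies
$$\mathbb P\big[|\langle\mathbf p,\mathbf w\rangle|\le t\|\mathbf w\|_1\big]=\tfrac2\pi\arctan t\qquad(\mathbf w\ne\mathbf 0).$$
This function equals $\frac12$ at $t=1$ and has derivative greater than $\frac15$ on $[\frac23,\frac43]$. At $t=1\pm\varepsilon/3$ it therefore differs from $\frac12$ by more than $\varepsilon/20$. On the event above, for every $i$ and every $\mathbf w\in V_i$,
$$(1-\varepsilon/3)\|\mathbf w\|_1\le\operatorname{median}_t|(\mathbf P\mathbf w)_t|\le(1+\varepsilon/3)\|\mathbf w\|_1 .$$
Each score is thus within a factor $1\pm\varepsilon/3$ of $d_{\ell^1}(\mathbf q,\mathcal S_i)$. For an $\varepsilon$-separated query, the nearest subspace has the strictly smallest score. ∎
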